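\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ex}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\vp}{\varpi}
\newcommand{\ep}{\epsilon}
\newcommand{\ol}{\overline}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\scr}{s_{\rm cr}}
\newcommand{\wi}{w^{\infty}}

\begin{document}
\title{Equilibrium size of the cooperative population\\ in a securities market with voluntary membership}
\author{Claude}
\date{Autonomous unpublished manuscript}
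\maketitle

\begin{abstract}
We consider Fujii's market of cooperative and price-taking firms, give all $N$ firms the same linear-quadratic preferences ex ante, and ask for which sizes of the cooperative population no member wishes to leave. If the aggregate exposure of the firms to the price is not zero and $N$ is large, the sizes below an explicit constant $k_*>3$ have this property. Any larger size which has it is of order $N$ and makes the planner's problem nearly ill-posed. When the firms share their risk aversion, we find the exact market share $\scr$ at which that problem becomes ill-posed. If $\scr<1$ and a spectral non-degeneracy condition holds, sizes above $k_*$ can be sustained for infinitely many $N$ if and only if $\scr$ is irrational. Markets with constant coefficients and a short horizon realize this situation for every $\scr\in(0,1)$.
\end{abstract}

\section{Introduction}
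This paper is concerned with the size of an alliance of financial firms in a market whose prices are determined by supply and demand. A single small firm can hardly move the price, while many firms acting together can. The new price, however, is equally available to those who stay outside the alliance and do not share the cost of moving it. A regulator therefore needs to know whether a large alliance would hold together, in addition to what it would do.

Mean field game (MFG) methods have made market clearing among many firms tractable. Gomes \& Sa\'ude~\cite{GS} treat a deterministic market. Fujii \& Takahashi~\cite{FT1,FT2,FT3} treat a securities exchange with common noise, its finite-agent version, and a major agent. Our starting point is Fujii~\cite{Fujii}, where $N_1$ firms follow a central planner and $N_2$ firms are price takers. For jointly convex costs of the cooperative firms and a small ratio $N_1/N_2$, that work constructs a unique equilibrium and proves its convergence to a mean-field limit with the ratio held fixed. The ratio is an input of the model. Mixed populations without market clearing appear in \cite{Fujii-multi,DL}, and Carmona et al.~\cite{CDDL} quantify the temptation to deviate from a mean-field social optimum. The recent work \cite{Robust} studies joint deviations from a Nash equilibrium, and also encounters a fraction of players above which the gains are unbounded.

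In static oligopoly, the size of a cartel is a classical subject. D'Aspremont et al.~\cite{DJGW} introduce the notion of stability used below. They show that the fringe gains more than the cartel, and that a stable cartel nevertheless exists among finitely many firms, in contrast to a continuum. Linear-quadratic examples, including the well-known cartel of three firms, are found in \cite{DJGW,DG,DEP}. Heterogeneous members are considered by Donsimoni~\cite{Donsimoni}, and Finus \& McGinty~\cite{FM} show that diversity can enlarge a coalition. Barrett~\cite{Barrett} observes that large agreements tend to be self-enforcing only when they achieve little. Gilles et al.~\cite{GMM} treat a class of aggregative games.

Here we ask which sizes $k=N_1$ of the cooperative population in the market of \cite{Fujii} are {\bf self-enforcing}, in the sense that no member would rather be a price taker. The question requires a firm to keep her cost functional when she changes sides. We thus give all the $N=N_1+N_2$ firms the cost of the price takers of \cite{Fujii}, with an optional term for payments to clients. That cost is not jointly convex in the trading rate and the price, so the existence theorem of \cite{Fujii} for the planner does not apply. The answer depends on a process $e$, the aggregate exposure of the firms to the competitive mean-field price. For $e\neq0$ and large $N$ we prove the following.
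\begin{itemize}
\item There is an explicit $k_*>3$, independent of $N$, such that all sizes $k<k_*$ are self-enforcing. A self-enforcing size $k>k_*$ must be of order $N$, and the convexity margin of its planner must be $O(1/N)$ (Theorem~\ref{th-size}). Random coefficients, several securities and heterogeneous risk aversion are allowed.
\item Under common risk aversion, the planner's problem is well-posed exactly when $k/N$ is below an explicit share $\scr$ (Theorem~\ref{th-critical}). If $\scr<1$, a self-enforcing size $k>k_*$ must satisfy $0<\scr-k/N\leq C/N^2$ (Theorem~\ref{th-large}).
\item If, in addition, $e$ has a component along a critical direction of the planner's problem, the sharp constant is $2/\scr$. Large self-enforcing populations then exist for infinitely many $N$ if and only if $\scr$ is irrational (Corollary~\ref{cor-irrational}). Every $\scr\in(0,1)$ occurs in this way (Proposition~\ref{prop-example}).
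\end{itemize}
The condition $e\neq0$ cannot be dropped, since every size is self-enforcing in a pure exchange market. With or without it, self-enforcing populations whose margins stay away from zero leave the limiting price competitive (Corollary~\ref{cor-price}). A critical share below one arises from the mark-to-market term in the cost of \cite{Fujii}. It disappears if the firms pay their clients the exchange price.

We are not aware of an earlier determination of self-enforcing sizes in a dynamic stochastic model of market clearing, or of an arithmetic criterion of this kind in coalition formation. Theorem~\ref{th-critical} also answers, for the present costs, the question in \cite[Section~6]{Fujii} of how a growing cooperative population destabilizes a linear-quadratic market. The incentives that decide the size are of order $N^{-2}$ for small populations, far below the error of the mean-field approximation. We therefore work with exact finite-agent formulas, obtained by the standard device of viewing a linear-quadratic cost as a form on a Hilbert space (see, for example, \cite{SLY}).

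Section~\ref{sec-notation} fixes the notations, and Section~\ref{sec-finite} solves the finite-agent market for a given size. Section~\ref{sec-size} studies the self-enforcing sizes in general. Section~\ref{sec-critical} is devoted to the critical share and Section~\ref{sec-zero} to the case $e=0$. Some remaining problems are given in Section~\ref{sec-conclusion}.

\section{Notations}\label{sec-notation}
We place the markets of all sizes on one probability space.
\begin{itemize}
\item $\Omega^0$ carries a Brownian motion $W^0$, the common noise, with filtration $\mathbb{F}^0$. The spaces $\Omega^j$, $j\geq1$, are copies of a single space. Each carries a Brownian motion $W^j$ and an independent $\mathbb{R}^n$-valued variable $\eta^j$.
\item $(\Omega,\mathcal{F},\mathbb{P})$ is the completed product of these spaces. $\mathbb{F}=(\mathcal{F}_t)_{t\in[0,T]}$ is the augmented filtration generated by all the $\eta^j$ and all the Brownian motions.
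\item $\HH$ is the Hilbert space of square integrable, $\mathbb{F}$-progressively measurable, $\mathbb{R}^n$-valued processes, with $(u,u'):=\ex\int_0^T\langle u_t,u'_t\rangle dt$ and norm $\|\cdot\|$. A bounded process is identified with its multiplication operator. We put $(Vu)_t:=\int_0^tu_sds$, and $X^{-*}:=(X^*)^{-1}$ for an invertible operator $X$.
\item For a finite set $I\subset\{1,2,\ldots\}$, $\ex_I$ is the integration over the coordinates $\omega^j$ with $j\geq1$, $j\notin I$. It is an orthogonal projection of $\HH$, whose range is denoted by $\HH_I$. We have $\ex_I\ex_{I'}=\ex_{I\cap I'}$, and $\bigcup_I\HH_I$ is dense in $\HH$. We write $\ex^0:=\ex_\emptyset$, $\HH_0:=\HH_\emptyset$ and $\HH_j:=\HH_{\{j\}}$.
\item For a sequence $(X_j)_{j\geq1}$ of vectors, operators or functions, $\ol{X}_k:=\frac1k\sum_{j=1}^kX_j$.
\end{itemize}
Finite permutations of the coordinates $(\omega^j)_{j\geq1}$ act unitarily on $\HH$, and the words ``by symmetry'' refer to this action. The symbols $c,C$ denote positive constants which may vary from line to line and do not depend on $j$, $k$ or $N$.

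\section{Cooperation in a finite-agent market}\label{sec-finite}
\subsection{Problem description}
There are $N$ firms trading $n$ securities at an exchange. For a price process $\vp\in\HH$ and a trading rate $\alpha\in\HH$, the inventory of the firm $j$ follows
\[
dx^j_t=(\alpha_t+\rho_t\vp_t+l^j_t)dt+\sigma^{j,0}_tdW^0_t+\sigma^j_tdW^j_t,\qquad x^j_0=\eta^j.
\]
The terms other than $\alpha$ are the orders of her over-the-counter (OTC) clients. Her cost is
\begin{equation}\label{cost}
\begin{split}
J^j(\alpha,\vp):=\ex\Bigl[\int_0^T\Bigl(&\langle\alpha_t,\vp_t\rangle+\tfrac12\langle\alpha_t,\Lambda_t\alpha_t\rangle-b_t\langle x^j_t,\vp_t\rangle
+\bigl\langle\tfrac12c_f^j(t)x^j_t+h_f^j(t),x^j_t\bigr\rangle\\
&+\bigl\langle\tfrac12\kappa_t\vp_t+m^j_t,\vp_t\bigr\rangle\Bigr)dt
+\bigl\langle\tfrac12c_g^jx^j_T+h_g^j,x^j_T\bigr\rangle\Bigr].
\end{split}
\end{equation}
Here $\Lambda$ gives the trading fee, $b$ the weight of the mark-to-market value, and $(c_f^j,c_g^j)$ the risk aversion. The next assumption is in force in the whole paper.

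\begin{assumption}\label{A-main}
There are constants $L,\gamma>0$ for which the following hold.\\
{\rm (i)} $\Lambda,\rho,b,\kappa$ are $\mathbb{F}^0$-progressively measurable. The data with index $j$ are given by the same functions of $(\omega^0,\omega^j)$ for all $j$. The processes among them are progressively measurable, and $c_g^j,h_g^j$ are $\mathcal{F}_T$-measurable.\\
{\rm (ii)} $\Lambda,c_f^j,c_g^j$ are symmetric matrices with $L^{-1}\leq\Lambda\leq L$, $\gamma\leq c_f^j\leq L$ and $0\leq c_g^j\leq L$.\\
{\rm (iii)} $\rho,b,\kappa$ are scalar, with $0\leq b\leq L$, $b^2/(2\gamma)\leq\rho\leq L$ and $|\kappa|\leq L$.\\
{\rm (iv)} $\eta^j,l^j,\sigma^{j,0},\sigma^j,h_f^j,h_g^j,m^j$ are square integrable.
\end{assumption}

\begin{remark}
With $\kappa=0$ and $m^j=0$, this covers the non-cooperative agents of \cite[Assumption~3.2]{Fujii}, up to an additive constant in the cost. The term with $(\kappa,m^j)$ has no effect on the behavior of a price taker, but it matters to a planner. The choice $(\kappa,m^j)=(2\rho,l^j)$ charges the firm the exchange price for the flow $\rho\vp+l^j$ from her clients.
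\end{remark}

Let $1\leq k\leq N-1$ and put $s_k:=k/N$. The firms $k<j\leq N$ are price takers, and trade at the rate $D_j(\vp):={\rm argmin}_{\alpha\in\HH}J^j(\alpha,\vp)$. The firms $i\leq k$ follow a central planner, who commits to $(\beta^i)_{i\leq k}\in\HH^k$ so as to solve
\begin{equation}\label{planner}
\inf\ \frac1k\sum_{i=1}^kJ^i(\beta^i,\vp)\quad\text{subject to}\quad\sum_{i=1}^k\beta^i+\sum_{j=k+1}^ND_j(\vp)=0.
\end{equation}
We shall see that the market clearing constraint determines $\vp$ as a continuous affine function of $\beta$. We call the size $k$ \emph{well-posed} if the resulting functional of $\beta$ is strongly convex. The size $k=0$ stands for the competitive market, and is well-posed by convention.

Membership is decided before any random variable is observed. For a well-posed size, uniqueness and symmetry give all the members the same expected cost, and likewise all the price takers. Let $G_k$ be the gain of a member and $F_k$ that of a price taker, both measured as the reduction of the cost from its value in the competitive market. In particular $F_0=0$. A member who leaves a population of size $k$ faces a planner who optimizes for the remaining $k-1$ firms. This leads to the following version of the definition in \cite{DJGW}.

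\begin{definition}
A size $1\leq k\leq N-1$ is self-enforcing if $k$ and $k-1$ are well-posed and $G_k\geq F_{k-1}$. It is stable if, in addition, $k+1$ is well-posed and $G_{k+1}<F_k$, so that no price taker wishes to join.
\end{definition}

\subsection{Problem for the non-cooperative agents}
Define self-adjoint operators $0\leq\cQ_j\leq C$ by
\[
(u,\cQ_ju'):=(Vu,c_f^jVu')+\ex\bigl[\langle(Vu)_T,c_g^j(Vu')_T\rangle\bigr].
\]
The inventory is $V(\alpha+\rho\vp)$ plus a fixed process. Hence, for some $\mathfrak{a}_j,\mathfrak{b}_j\in\HH_j$,
\begin{gather*}
J^j(\alpha,\vp)=\tfrac12(\alpha,\cA_j\alpha)+(\alpha,\cB_j\vp)+\tfrac12(\vp,\cC_j\vp)+(\mathfrak{a}_j,\alpha)+(\mathfrak{b}_j,\vp)+J^j(0,0),\\
\cA_j:=\Lambda+\cQ_j,\qquad\cB_j:=1-V^*b+\cQ_j\rho,\qquad\cC_j:=\rho\cQ_j\rho-bV\rho-\rho V^*b+\kappa.
\end{gather*}
These operators commute with $\ex_I$ whenever $j\in I$. Put $R_j:=\cA_j^{-1}$ and $M_j:=R_j\cB_j$, and note that $c\leq R_j\leq C$. The demand and the value of a price taker are
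\[
D_j(\vp)=-M_j\vp-R_j\mathfrak{a}_j,\qquad v_j(\vp):=J^j(D_j(\vp),\vp).
\]
The function $v_j$ is quadratic, with Hessian $v_j''=\cC_j-\cB_j^*R_j\cB_j$. Completing the square gives
\begin{equation}\label{square}
J^j(D_j(\vp)+d,\vp)=v_j(\vp)+\tfrac12(d,\cA_jd),\qquad d\in\HH.
\end{equation}
We call $\nabla v_j(\vp)$ the \emph{exposure} of the firm to the price. Let $y^j$ be the gradient in $\alpha$ of the terms of \eqref{cost} which contain $x^j$. Then $\nabla_\alpha J^j=\vp+\Lambda\alpha+y^j$ and $\nabla_\vp J^j=\alpha+\rho y^j-bx^j+\kappa\vp+m^j$. The first gradient vanishes at the optimum, and so
\begin{equation}\label{exposure}
\nabla v_j(\vp)=(1-\rho\Lambda)D_j(\vp)+(\kappa-\rho)\vp-bx^j+m^j,
\end{equation}
where $x^j$ is the optimal inventory.

The next lemma is an operator form of the monotonicity behind \cite[Theorem~3.2]{Fujii}.

\begin{lemma}\label{lem-coercive}
With $\Gamma:=1+\rho\Lambda$, we have $(\Gamma M_jq,q)\geq c\|q\|^2$ for all $q\in\HH$. Any average of finitely many $M_j$, and any strong limit of such averages, has an inverse of norm at most $C$.
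\end{lemma}
\begin{proof}
Put $\alpha:=-M_jq$ and $u:=\alpha+\rho q$. The equality $\cA_j\alpha+\cB_jq=0$ reads
\begin{equation}\label{foc}
\Lambda\alpha+\cQ_ju+(1-V^*b)q=0.
\end{equation}
Assumption~\ref{A-main} and Young's inequality give $(bq,Vu)\leq(q,\rho q)+\frac12(u,\cQ_ju)$. Taking the inner product of \eqref{foc} with $u$, we get
\[
(\Gamma M_jq,q)=(\alpha,\Lambda\alpha)+(u,\cQ_ju)+(q,\rho q)-(bq,Vu)\geq(\alpha,\Lambda\alpha)+\tfrac12(u,\cQ_ju).
\]
Since $\|(bV)^p\|\leq(LT)^p/p!$, the operator $1-V^*b$ has a bounded inverse. By \eqref{foc},
\[
\|q\|^2\leq C(\|\alpha\|^2+\|\cQ_ju\|^2)\leq C\bigl((\alpha,\Lambda\alpha)+(u,\cQ_ju)\bigr),
\]
which proves the inequality. It is preserved by averages and strong limits, and $\Gamma$ is invertible. The Lax--Milgram theorem gives the second claim.
\end{proof}

Thus the constraint in \eqref{planner} determines the price. There is also a unique competitive price, at which $\sum_{j\leq N}D_j$ vanishes. It is given by
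\[
\vp^N:=\ol{M}_N^{\,-1}\ol{D}_N(0),\qquad\|\vp^N\|\leq C.
\]

\subsection{Problem for the cooperative agents}
For $j\leq N$, with the dependence on $N$ suppressed, we set
\begin{gather*}
w_j:=\ol{M}_N^{\,-*}\nabla v_j(\vp^N),\qquad K_j:=\ol{M}_N^{\,-*}v_j''\,\ol{M}_N^{\,-1},\\
\Psi_j(p):=v_j(\vp^N+\ol{M}_N^{\,-1}p)-v_j(\vp^N)=(w_j,p)+\tfrac12(p,K_jp).
\end{gather*}
We have $\|w_j\|+\|K_j\|\leq C$. The \emph{margin} $\ep_k$ of the size $k$ is defined by
\[
S_k:=\ol{R}_k^{\,-1}+s_k^2\,\ol{K}_k,\qquad\ep_k:=\inf_{\|z\|=1}(z,S_kz).
\]
It satisfies
\begin{equation}\label{margin}
c-Cs_k^2\leq\ep_k\leq\|S_k\|\leq C.
\end{equation}

\begin{proposition}\label{prop-planner}
The size $k$ is well-posed if and only if $\ep_k>0$. If $\ep_k<0$, the infimum in \eqref{planner} is $-\infty$. If $\ep_k>0$, then with $z_k:=-S_k^{-1}\ol{w}_k$ the equilibrium price is
\begin{equation}\label{price}
\vp^{N,k}=\vp^N+s_k^2\,\ol{M}_N^{\,-1}z_k,
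\end{equation}
and the gains are
\begin{equation}\label{gains}
G_k=\frac{s_k^2}{2}(\ol{w}_k,S_k^{-1}\ol{w}_k)=-\Psi_k(s_k^2z_k)-\frac{s_k^2}{2}(z_k,\ol{R}_k^{\,-1}z_k),\qquad F_k=-\Psi_{k+1}(s_k^2z_k).
\end{equation}
\end{proposition}
\begin{proof}
Write $\vp=\vp^N+s_k^2\ol{M}_N^{\,-1}z$ and $\beta^i=D_i(\vp)+s_kR_i\ol{R}_k^{\,-1}z+d^i$. Since $\sum_{j\leq N}D_j(\vp)=-Ns_k^2z=-ks_kz$, the market clears if and only if $\sum_{i\leq k}d^i=0$. Hence $\beta\mapsto(z,d)$ is an affine homeomorphism from $\HH^k$ onto $\HH\times\{d\in\HH^k:\sum_id^i=0\}$. We apply \eqref{square} to each member. The cross terms between $z$ and $d^i$ sum to zero, and we obtain
\begin{equation}\label{reduced}
\begin{split}
\frac1k\sum_{i=1}^k\bigl(J^i(\beta^i,\vp)-v_i(\vp^N)\bigr)
&=\ol{\Psi}_k(s_k^2z)+\frac{s_k^2}{2}(z,\ol{R}_k^{\,-1}z)+\frac1{2k}\sum_{i=1}^k(d^i,\cA_id^i)\\
&=s_k^2\Bigl((\ol{w}_k,z)+\frac12(z,S_kz)\Bigr)+\frac1{2k}\sum_{i=1}^k(d^i,\cA_id^i).
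\end{split}
\end{equation}
This proves the first two claims, and shows that the minimizer is $(z_k,0)$ when $\ep_k>0$. The vector $z_k$ is fixed by the permutations of $\{1,\ldots,k\}$. Therefore $\ol{\Psi}_k(s_k^2z_k)=\Psi_k(s_k^2z_k)$, and \eqref{gains} follows.
\end{proof}

The second expression for $G_k$ separates two effects. The first term is what a member would gain as a price taker at the new price. The second is her part of the cost of maintaining that price, which she avoids by leaving.

\begin{remark}
As in \cite{Fujii}, information is perfect. We also allow the controls to use the coordinates $j>N$, which serve as a public randomization, and the margins refer to this convention. The optimal controls do not use those coordinates, because all the operators above commute with $\ex_{\{1,\ldots,N\}}$.
\end{remark}

\section{Self-enforcing populations in a large market}\label{sec-size}
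\subsection{Mean-field limit of the competitive market}
\begin{lemma}\label{lem-limit}
There is an invertible operator $M$, commuting with every $\ex_I$, such that $\ol{M}_N^{\,-1}\to M^{-1}$ and $\ol{M}_N^{\,-*}\to M^{-*}$ strongly. The price $\vp^N$ converges in $\HH$ to the unique $\pi\in\HH_0$ with $\ex^0D_1(\pi)=0$. For each $j$, $w_j$ converges to $\wi_j:=M^{-*}\nabla v_j(\pi)\in\HH_j$.
\end{lemma}
\begin{proof}
Let $z\in\HH_I$. For $j\notin I$ we have $M_jz\in\HH_{I\cup\{j\}}$, and $\ex_IM_jz$ does not depend on $j$ by symmetry. The vectors $M_jz-\ex_IM_jz$, $j\notin I$, are bounded and mutually orthogonal. Hence $\ol{M}_Nz$ converges to $\ex_IM_jz\in\HH_I$. The same argument applies to the adjoints. By density and uniform boundedness, $\ol{M}_N\to M$ and $\ol{M}_N^{\,*}\to M^*$ strongly for some $M$. Both limits preserve $\HH_I$, so $M$ commutes with $\ex_I$.

Lemma~\ref{lem-coercive} and the identity $\ol{M}_N^{\,-1}-M^{-1}=\ol{M}_N^{\,-1}(M-\ol{M}_N)M^{-1}$ give the convergence of the inverses, and similarly for the adjoints. Orthogonality also gives $\ol{D}_N(0)\to\ex^0D_1(0)$, and thus $\vp^N\to\pi:=M^{-1}\ex^0D_1(0)$. For $q\in\HH_0$ we have $\ex^0D_1(q)=\ex^0D_1(0)-Mq$, which characterizes $\pi$. The last claim follows from the continuity of $\nabla v_j$.
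\end{proof}

We define the \emph{aggregate exposure} by $e:=\ex^0\nabla v_1(\pi)$. By \eqref{exposure},
\begin{equation}\label{def-e}
e=(\kappa-\rho)\pi-b\,\ex^0x^1+\ex^0m^1,
\end{equation}
where $x^1$ is the optimal inventory at the price $\pi$. For the cost of \cite{Fujii}, the condition $e\neq0$ only asks that $\rho\pi+b\,\ex^0x^1$ does not vanish identically.

Suppose that $e\neq0$. We introduce the constants
\[
a_0:=(\wi_1,R_1\wi_1),\qquad a_1:=(\wi_1,R_2\wi_1),\qquad a_2:=(\wi_1,R_3\wi_2),
\]
which depend only on the competitive mean-field market, and the polynomial
\[
\Theta(k):=a_0+(k-1)a_1-(k-1)(k-2)a_2.
\]
Write $\wi_j=\wi_0+\widetilde{w}_j$, where $\wi_0:=M^{-*}e\neq0$ and $\ex^0\widetilde{w}_j=0$. The vector $\widetilde{w}_j$ is orthogonal to $\HH_I$ if $j\notin I$. Therefore
\[
a_0>0,\qquad a_2=(\wi_0,R_1\wi_0)>0,\qquad a_1=a_2+(\widetilde{w}_1,R_2\widetilde{w}_1)\geq a_2.
\]
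Thus $\Theta$ is strictly concave, and positive at $1$ and $3$. We denote its larger root by $k_*$. Then $k_*>3$, and $\Theta$ is positive on $[1,k_*)$ and negative on $(k_*,\infty)$.

\subsection{The incentive to leave}
We first treat a fixed size.

\begin{lemma}\label{lem-fixed}
Let $e\neq0$ and fix $k\geq1$. Then $k$ is well-posed for large $N$, and $2N^2(G_k-F_{k-1})\to\Theta(k)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
Well-posedness follows from \eqref{margin}. Moreover, $S_k^{-1}\to\ol{R}_k$ in operator norm. Put $a':=(\wi_1,R_1\wi_2)$. We use \eqref{gains} and Lemma~\ref{lem-limit}, and sort the indices according to which of them coincide:
\begin{align*}
2N^2G_k&\to\frac1k\sum_{i,j,l\leq k}(\wi_i,R_l\wi_j)=a_0+(k-1)(a_1+2a')+(k-1)(k-2)a_2,\\
2N^2F_{k-1}&\to2\sum_{j,l\leq k-1}(\wi_k,R_l\wi_j)=2(k-1)a'+2(k-1)(k-2)a_2.
\end{align*}
The terms with $a'$ cancel in the difference, which equals $\Theta(k)$.
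\end{proof}

The next estimate is uniform in the size. It holds because one departure changes the price only slightly, unless the margin is small.

\begin{lemma}\label{lem-leave}
Let $e\neq0$. There is a constant $C_1$ such that, for all large $N$, every self-enforcing size satisfies $k\ep_k\leq C_1$.
\end{lemma}
\begin{proof}
Let $\ep_k>0$ and put $\delta:=1/(k\ep_k)$. We show that $F_{k-1}>G_k$ if $\delta$ is smaller than a suitable constant. By \eqref{margin} we have $1/k\leq C\delta$, so we may assume $k\geq2$.

By symmetry $\ex^0\ol{w}_k=\ex^0w_1$, which converges to $\wi_0\neq0$. For large $N$ we thus have, uniformly in $k$,
\begin{equation}\label{z-lower}
\|z_k\|\geq\|\ol{w}_k\|/\|S_k\|\geq c.
\end{equation}
Since $0\leq s_k^2-s_{k-1}^2\leq2s_k^2/k$, we also have $\|S_k-S_{k-1}\|+\|\ol{w}_k-\ol{w}_{k-1}\|\leq C/k$. In particular $\ep_{k-1}\geq\ep_k/2$ for small $\delta$. The identity
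\[
S_{k-1}(z_{k-1}-z_k)=(S_k-S_{k-1})z_k+\ol{w}_k-\ol{w}_{k-1}
\]
and \eqref{z-lower} then give $\|z_{k-1}-z_k\|\leq C\delta\|z_k\|$. With $p:=s_k^2z_k$ and $p':=s_{k-1}^2z_{k-1}$, it follows that $\|p-p'\|\leq C\delta\|p\|$. Using \eqref{z-lower} again, we get
\[
|\Psi_k(p)-\Psi_k(p')|\leq C(1+\|p\|+\|p'\|)\|p-p'\|\leq C\delta s_k^2\|z_k\|^2.
\]
Finally, \eqref{gains} yields
\[
F_{k-1}-G_k=\frac{s_k^2}{2}(z_k,\ol{R}_k^{\,-1}z_k)+\Psi_k(p)-\Psi_k(p')\geq(c-C\delta)s_k^2\|z_k\|^2,
\]
which is positive for small $\delta$.
\end{proof}

\subsection{Size of the cooperative population}
The two lemmas combine into our first main result.

\begin{theorem}\label{th-size}
Let Assumption~\ref{A-main} hold and let $e\neq0$. There is a constant $C_*$ such that the following hold for all large $N$.\\
{\rm (i)} Every size $1\leq k<k_*$ is self-enforcing.\\
{\rm (ii)} Every self-enforcing size $k>k_*$ satisfies $k\geq N/C_*$ and $\ep_k\leq C_*/N$.\\
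If $k_*$ is not an integer, $\lfloor k_*\rfloor\geq3$ is the unique stable size below $N/C_*$.
\end{theorem}
\begin{proof}
By \eqref{margin}, there are $\ol{s},\ol{\ep}>0$ such that $\ep_k\geq\ol{\ep}$ whenever $s_k\leq\ol{s}$. By Lemma~\ref{lem-leave}, a self-enforcing size in this range is at most $C_1/\ol{\ep}$. We apply Lemma~\ref{lem-fixed} to the finitely many $k\leq\max(k_*+1,C_1/\ol{\ep})$. For large $N$, those below $k_*$ satisfy $G_k>F_{k-1}$ and those above $k_*$ satisfy $G_k<F_{k-1}$. Hence a self-enforcing size $k>k_*$ has $k>\ol{s}N$, and then $\ep_k\leq C_1/(\ol{s}N)$. All the claims follow.
\end{proof}

When $k_*$ is an integer, the theorem does not decide the single size $k=k_*$. The exceptional sizes in (ii) will be analyzed in the next section under common risk aversion. The following is a case with heterogeneous risk aversion in which they are absent.

\begin{corollary}\label{cor-otc}
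Suppose that $e\neq0$, $\kappa=2\rho$, $\rho\geq\max(1/L,b^2/\gamma)$, and that $\rho\Lambda$ is a constant multiple of the identity. Then every size is well-posed, and for large $N$ no size $k>k_*$ is self-enforcing.
\end{corollary}
\begin{proof}
Consider increments $(\beta^i)_{i\leq k}$ of the controls, and the induced increment $q$ of the price. By Young's inequality, the quadratic part of $J^i$ is at least
\[
(\beta^i,q)+\bigl(q,(\rho-b^2/(2\gamma))q\bigr)\geq(\beta^i,q)+\|q\|^2/(2L).
\]
Since $\Gamma$ is now a positive number, Lemma~\ref{lem-coercive} gives $\sum_{i\leq k}(\beta^i,q)=\sum_{j=k+1}^N(M_jq,q)\geq0$. We compare this with the quadratic part of \eqref{reduced} at $d=0$, where $q=s_k^2\ol{M}_N^{\,-1}z$, and obtain $\ep_k\geq cs_k^2$. Together with \eqref{margin}, this bounds all the margins away from zero. Now apply Theorem~\ref{th-size}.
\end{proof}

When $e\neq0$, \eqref{price} and \eqref{z-lower} show that a well-posed population with a fixed positive share keeps the price at a positive distance from the competitive one. Voluntary membership removes this effect, as long as the margins stay away from zero.

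\begin{corollary}\label{cor-price}
Let $k=k(N)$ be self-enforcing sizes whose margins are bounded away from zero. Then $\vp^{N,k}\to\pi$ in $\HH$. If $e\neq0$, then also $\|\vp^{N,k}-\vp^N\|=O(N^{-2})$.
\end{corollary}
\begin{proof}
By \eqref{price}, $\|\vp^{N,k}-\vp^N\|\leq Cs_k^2\|\ol{w}_k\|$. If $e\neq0$, then $k$ is bounded by Lemma~\ref{lem-leave}. If $e=0$, the vectors $\wi_j$ are mutually orthogonal. By symmetry $\|\ol{w}_k\|\leq\|w_1-\wi_1\|+Ck^{-1/2}$, and $s_k^2k^{-1/2}\leq N^{-1/2}$. Lemma~\ref{lem-limit} completes the proof.
\end{proof}

\section{The critical market share}\label{sec-critical}
\subsection{Well-posedness of the planner's problem}
In this section we add the following condition. The firms may still differ in their initial positions, order flows and linear cost terms.

\begin{assumption}\label{A-common}
The risk aversion is common, that is, $c_f^j$ and $c_g^j$ depend on $\omega^0$ only.
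\end{assumption}

The operators $\cQ,\cA,\cB,\cC,M,v''$ no longer depend on $j$, and they commute with all the $\ex_I$ and all the permutations. Since $\cB=\cA M$ is invertible, we can set
\[
Z:=\cB^{-1}\cA^{1/2},\qquad U:=1-Z^*\cC Z.
\]
Let $u_*$ be the maximum of the spectrum of $U$. We define the critical share by
\begin{equation}\label{def-scr}
\scr:=\max(1,u_*)^{-1/2},\qquad u_*=1+\sup_{q\neq0}\frac{-(q,\cC q)}{(\cB q,\cA^{-1}\cB q)}.
\end{equation}
Thus $\scr<1$ exactly when $(q,\cC q)<0$ for some $q$.

\begin{theorem}\label{th-critical}
Let Assumptions~\ref{A-main} and \ref{A-common} hold. For every $N$, a size $1\leq k\leq N-1$ is well-posed if and only if $k/N<\scr$. If $k/N>\scr$, the planner can make the gain of the members arbitrarily large.
\end{theorem}
\begin{proof}
From $M^{-1}=Z\cA^{1/2}$ we get $K_j=-\cA^{1/2}U\cA^{1/2}$, and hence
\begin{equation}\label{S-common}
S_k=\cA^{1/2}(1-s_k^2U)\cA^{1/2}.
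\end{equation}
So $\ep_k$ has the sign of $1-s_k^2u_*$, and Proposition~\ref{prop-planner} applies.
\end{proof}

\begin{remark}\label{rem-otc}
If $\kappa=2\rho$, then $(q,\cC q)\geq\gamma\|V\rho q\|^2-2(bq,V\rho q)+2(q,\rho q)\geq0$ by Assumption~\ref{A-main}~(iii), and $\scr=1$. For the cost of \cite{Fujii} we have $\kappa=0$. A high price then attracts securities from the clients and raises their mark-to-market value at the same time. This product is the source of the unbounded gain.
\end{remark}

\subsection{Large self-enforcing populations}
For $j\leq N$, put $\zeta_j:=\cA^{-1/2}w_j=Z^*\nabla v_j(\vp^N)$. Since $\vp^N-\pi=M^{-1}(1-\ex^0)\ol{D}_N(0)$, we have
\begin{equation}\label{zeta}
\zeta_j=\zeta_0+\phi_j+\ol{\psi}_N,
\end{equation}
where the vectors
\[
\zeta_0:=Z^*e,\qquad\phi_j:=Z^*(1-\ex^0)\nabla v_j(\pi),\qquad\psi_j:=Z^*v''M^{-1}(1-\ex^0)D_j(0)
\]
do not depend on $N$. We have $\zeta_0\in\HH_0$ and $\phi_j,\psi_j\in\HH_j\ominus\HH_0$. These subspaces are mutually orthogonal and invariant under $U$.

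\begin{remark}
For $e\neq0$ we now have $a_2=\|\zeta_0\|^2$ and $a_0=a_1=\|\zeta_0\|^2+\|\phi_1\|^2$. With $\theta:=\|\phi_1\|^2/\|\zeta_0\|^2$, the ratio of idiosyncratic to aggregate exposure, this gives
\[
k_*=\tfrac12\Bigl(4+\theta+\sqrt{(4+\theta)^2-8}\Bigr)\in(3+\theta,4+\theta).
\]
Identical firms have $k_*=2+\sqrt2$, and we recover the three-firm cartel of the static literature, whatever the horizon and the common noise are. Each unit of $\theta$ adds about one member.
\end{remark}

For a well-posed size $k\geq1$, we introduce the positive operator $g_k:=(s_k^{-2}-U)^{-1}$. By \eqref{S-common} we have $s_k^2z_k=-\cA^{-1/2}g_k\ol{\zeta}_k$. If $k\geq2$, then \eqref{gains} becomes
\begin{equation}\label{gains-common}
2G_k=(\ol{\zeta}_k,g_k\ol{\zeta}_k),\qquad2F_{k-1}=2(\zeta_k,\xi)+(\xi,U\xi),\qquad\xi:=g_{k-1}\ol{\zeta}_{k-1}.
\end{equation}

\begin{lemma}\label{lem-identity}
Let $k\geq2$ be well-posed. With $\Delta:=s_{k-1}^{-2}-s_k^{-2}$ and $r:=\Delta\xi+\ol{\phi}_k-\ol{\phi}_{k-1}$, we have
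\[
2(G_k-F_{k-1})=(r,g_kr)-s_k^{-2}\|\xi\|^2+2(\ol{\phi}_k-\phi_k,\xi).
\]
\end{lemma}
\begin{proof}
Since $g_k^{-1}=g_{k-1}^{-1}-\Delta$, we have $r=\ol{\zeta}_k-g_k^{-1}\xi$. Hence
\[
(r,g_kr)=2G_k-2(\ol{\zeta}_k,\xi)+s_k^{-2}\|\xi\|^2-(\xi,U\xi).
\]
Now use \eqref{gains-common} and $\ol{\zeta}_k-\zeta_k=\ol{\phi}_k-\phi_k$.
\end{proof}

Let $\Pi$ be the orthogonal projection onto $\ker(u_*-U)$. The condition $\Pi\zeta_0\neq0$ below says that the supremum in \eqref{def-scr} is attained at some $q$ with $(e,q)\neq0$. We can now state the second main result.

\begin{theorem}\label{th-large}
Let Assumptions~\ref{A-main} and \ref{A-common} hold and let $e\neq0$.\\
{\rm (i)} If $(q,\cC q)>0$ for all $q\neq0$, then for large $N$ no size $k>k_*$ is self-enforcing.\\
{\rm (ii)} If $\scr<1$, then for large $N$ every self-enforcing size $k>k_*$ satisfies
\[
0<\scr-k/N\leq C/N^2.
\]
In particular, it is the largest well-posed size.\\
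{\rm (iii)} Suppose that $\scr<1$ and $\Pi\zeta_0\neq0$, and fix $\vartheta>0$. For large $N$, a size $k_*<k<N\scr$ is self-enforcing if $N^2(\scr-k/N)\leq2/\scr-\vartheta$, and is not self-enforcing if $N^2(\scr-k/N)\geq2/\scr+\vartheta$.
\end{theorem}
\begin{proof}
If $u_*<1$, the margins are bounded away from zero by \eqref{S-common}, and (i) follows from Theorem~\ref{th-size}. So let $u_*=\scr^{-2}\geq1$. For a well-posed size, \eqref{S-common} gives $\ep_k\geq c(\scr-s_k)$. By Theorem~\ref{th-size}, in all three claims we only need to consider the sizes with
\begin{equation}\label{window}
0<\scr-s_k\leq C/N.
\end{equation}
The limits below are taken along an arbitrary sequence of pairs $(N,k)$ which satisfy \eqref{window}, with $N\to\infty$. Along such a sequence,
\begin{equation}\label{asymp}
\Delta\sim\frac{2}{\scr^3N},\qquad\|g_k\|=\frac1{s_k^{-2}-\scr^{-2}}\sim\frac{\scr^3}{2(\scr-s_k)}.
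\end{equation}
We have $\|\xi\|\geq\|\ol{\zeta}_{k-1}\|/\|g_{k-1}^{-1}\|\geq c\|\zeta_0\|>0$ and $\|\ol{\phi}_k-\ol{\phi}_{k-1}\|\leq C/N$. Hence $\|r\|\leq C\|\xi\|/N$.

\medskip\noindent{\bf First step}: We show that $(\ol{\phi}_k-\phi_k,\xi)=o(\|\xi\|^2)$. By orthogonality, $\|\ol{\phi}_k\|\leq Ck^{-1/2}$, so only $(\phi_k,\xi)$ needs attention.

Suppose that $\scr<1$. By symmetry, $(\phi_j,\xi)$ is the same for all $k\leq j\leq N$. Averaging over these $j$ gives $|(\phi_k,\xi)|\leq\|\phi_1\|\|\xi\|(N-k+1)^{-1/2}$, and $N-k\to\infty$.

Suppose that $\scr=1$, so that we are in the case (i). Then $1-U=Z^*\cC Z$ is non-negative and injective. Since $s_{k-1}^{-2}\geq1+1/N$, we have
\[
0\leq N^{-1}g_{k-1}\leq\bigl(1+N(1-U)\bigr)^{-1}.
\]
The spectral theorem shows that $N^{-1}g_{k-1}\to0$ strongly. By \eqref{zeta} and orthogonality, $(\phi_k,\xi)=N^{-1}(\phi_1,g_{k-1}\psi_1)\to0$.

In both cases, Lemma~\ref{lem-identity} becomes
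\begin{equation}\label{criterion}
\frac{2(G_k-F_{k-1})}{\|\xi\|^2}=\frac{(r,g_kr)}{\|\xi\|^2}-\scr^{-2}+o(1).
\end{equation}

\medskip\noindent{\bf Second step}: By \eqref{asymp}, the first term on the right of \eqref{criterion} is at most $C/(N^2(\scr-s_k))$. For large $N$, a self-enforcing size must therefore satisfy $\scr-s_k\leq C/N^2$. This proves (ii). It also proves (i), since $1-s_k\geq1/N$.

\medskip\noindent{\bf Third step}: Let $\scr<1$ and $\Pi\zeta_0\neq0$. On the spectrum of $U$, the functions $u\mapsto(s_k^{-2}-u_*)/(s_k^{-2}-u)$ take values in $[0,1]$ and converge pointwise to the indicator of $\{u_*\}$. Thus $g_k/\|g_k\|\to\Pi$ strongly. Likewise $g_{k-1}/\|g_{k-1}\|\to\Pi$ strongly, and $\|g_{k-1}\|\to\infty$. Since $\ol{\zeta}_{k-1}\to\zeta_0$ and $\|r-\Delta\xi\|\leq C\Delta$, we get
\[
\frac{\xi}{\|g_{k-1}\|}\to\Pi\zeta_0,\qquad\frac{r}{\Delta\|g_{k-1}\|}\to\Pi\zeta_0.
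\]
It follows from \eqref{asymp} that
\[
\frac{(r,g_kr)}{\|\xi\|^2}\sim\Delta^2\|g_k\|\sim\frac{2}{\scr^3N^2(\scr-s_k)}.
\]
Inserting this into \eqref{criterion} proves (iii).
\end{proof}

The order $N^{-2}$ is the accuracy with which every irrational number, and no rational one, is approximated strictly from below by infinitely many fractions $k/N$.

\begin{corollary}\label{cor-irrational}
Let Assumptions~\ref{A-main} and \ref{A-common} hold, with $\scr<1$ and $\Pi\zeta_0\neq0$. Let $\mathcal{N}$ be the set of $N$ for which some size $k>k_*$ is self-enforcing. Then $\mathcal{N}$ has density zero, and it is infinite if and only if $\scr$ is irrational. For large $N\in\mathcal{N}$, this size is $k=\lfloor N\scr\rfloor$, and $\|\vp^{N,k}\|\geq cN^2$.
\end{corollary}
\begin{proof}
If $\scr=p/q$ with positive integers $p,q$, then $\scr-k/N>0$ implies $\scr-k/N\geq1/(qN)$. So $\mathcal{N}$ is finite by Theorem~\ref{th-large}~(ii).

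Let $\scr$ be irrational. The convergents of its continued fraction lie alternately below and above it, and each convergent $k/N$ is within $N^{-2}$ of it \cite[Chapter~X]{HW}. There are thus infinitely many pairs with $0<N^2(\scr-k/N)<1<2/\scr$, and $\mathcal{N}$ is infinite by (iii). By (ii), $k=\lfloor N\scr\rfloor$ for large $N\in\mathcal{N}$, and the fractional part of $N\scr$ tends to zero along $\mathcal{N}$. Since $(N\scr)_{N\geq1}$ is equidistributed modulo one, $\mathcal{N}$ has density zero.

Finally, \eqref{price} gives $\|\vp^{N,k}-\vp^N\|\geq c\|g_k\ol{\zeta}_k\|\geq c\|g_k\|\|\Pi\zeta_0\|$, and $\|g_k\|\geq cN^2$ by (ii) and \eqref{asymp}.
\end{proof}

Such a population holds together because each member is pivotal. Her departure lowers $\|g_k\|$ from order at least $N^2$ to order $N$, and destroys most of the price distortion from which she hoped to profit. The population must be closed to entry, since one more member would make the planner's problem ill-posed.

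\subsection{A market with constant coefficients}
We now verify the hypotheses of Corollary~\ref{cor-irrational} within the class of costs of \cite[Assumption~3.2]{Fujii}. Let $n=1$, and let $\kappa,m^j,l^j,h_f^j,h_g^j$ vanish. Let $\sigma^{j,0},\sigma^j$ be arbitrary constants and $\Lambda,\rho,b,c_f,c_g$ positive constants. We assume
\[
b^2\leq2\rho c_f,\qquad\lambda_0:=\rho(b-\rho c_g)>0,\qquad\mu:=\ex[\eta^1]\neq0.
\]

\begin{proposition}\label{prop-example}
There is $T_0>0$, depending only on $(\rho,b,c_f,c_g)$, such that $\scr<1$ and $\Pi\zeta_0\neq0$ for all $T\in(0,T_0]$ and $\Lambda\geq1$. Uniformly in $\Lambda\geq1$,
\[
\scr^{-2}=1+\Lambda T\bigl(\lambda_0+O(T)\bigr).
\]
As $(T,\Lambda)$ varies in this range, $\scr$ takes every value in $(0,1)$.
\end{proposition}
\begin{proof}
{\bf First step}: We reduce $U$ to deterministic operators. Let $(W^{(\nu)})$ enumerate the scalar components of all the Brownian motions. The martingale representation
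\[
q_t=\ex[q_t|\mathcal{F}_0]+\sum_\nu\int_0^t\varphi^\nu(s,t)dW^{(\nu)}_s
\]
identifies $\HH$ isometrically with the direct sum of $L^2(\mathcal{F}_0;L^2[0,T])$ and, for each $\nu$, the space of square integrable predictable families $\varphi^\nu(s,\cdot)\in L^2[s,T]$. By the stochastic Fubini theorem, $V$ acts on each fiber $L^2[s,T]$ as the integration from $s$, and $(Vq)_T$ has the integrands $\int_s^T\varphi^\nu(s,t)dt$. The coefficients are constant. Hence $\cQ,\cA,\cB,\cC$ and $U$ act on each fiber as the corresponding operators of the deterministic market with horizon $\tau=T-s$. Call the last one $U(\tau)$, and let $u(\tau)$ be the maximum of its spectrum. The deterministic functions form a reducing subspace of $\HH$, on which $U=U(T)$. Therefore
\begin{equation}\label{fibers}
u(T)\leq u_*\leq\sup_{0<\tau\leq T}u(\tau).
\end{equation}

\medskip\noindent{\bf Second step}: We rescale $[0,\tau]$ to $[0,1]$. Let $V_1$ be the integration operator on $L^2[0,1]$, so that $P:=V_1+V_1^*$ is the projection onto the constants. In the rescaled variable,
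\[
\cQ=c_f\tau^2V_1^*V_1+c_g\tau P,\qquad\cB=1-b\tau V_1^*+\rho\cQ,\qquad\cC=-\tau(\lambda_0P-\rho^2c_f\tau V_1^*V_1).
\]
Thus $U(\tau)=1+\Lambda\tau Y$, where
\[
Y:=Z_1^*(\lambda_0P-\rho^2c_f\tau V_1^*V_1)Z_1,\qquad Z_1:=\cB^{-1}(1+\Lambda^{-1}\cQ)^{1/2}.
\]
The self-adjoint operator $Y$ depends smoothly, in norm, on $(\tau,\Lambda^{-1})$ in a neighborhood of $\{0\}\times[0,1]$, and equals $\lambda_0P$ at $\tau=0$. A simple isolated eigenvalue persists under such a perturbation, and varies smoothly together with its Riesz projection (see \cite{Kato}). For small $\tau$, the top of the spectrum of $Y$ is therefore an eigenvalue $\lambda=\lambda_0+O(\tau)$, with $\partial_\tau\lambda=O(1)$ and an eigenvector $f=1+O(\tau)$, uniformly in $\Lambda\geq1$. So $u(\tau)=1+\Lambda\tau\lambda$ is larger than one and increasing on some interval $(0,T_0]$. By \eqref{fibers}, $u_*=u(T)$ for $T\leq T_0$, and the deterministic function $f$ at $\tau=T$ lies in the range of $\Pi$.

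This gives the formula for $\scr$. The share $\scr$ is continuous in $(T,\Lambda)$. It tends to $1$ as $T\to0$ with $\Lambda$ fixed, and to $0$ as $\Lambda\to\infty$ with $T$ fixed. Hence it takes every value in $(0,1)$, however small $T_0$ is.

\medskip\noindent{\bf Third step}: It remains to show that $(\zeta_0,f)=\Lambda^{1/2}(\ex e,Z_1f)$ is not zero. Since $\ex^0D_1(\pi)=0$, taking expectations in the first order condition and in the state equation gives
\[
(\cB\,\ex\pi)_t=-\ex[\mathfrak{a}_1(t)]=-\mu\bigl(c_g+c_f(T-t)\bigr),\qquad\ex x^1=\mu+\rho V\ex\pi.
\]
After the rescaling, $\ex\pi=-\mu(c_g+O(T))$ and $\ex x^1=\mu(1+O(T))$ in $L^2[0,1]$. By \eqref{def-e}, $\ex e=-\mu(b-\rho c_g+O(T))$. Since $Z_1f=1+O(T)$, the claim follows after decreasing $T_0$.
\end{proof}

\section{Markets without aggregate exposure}\label{sec-zero}
When $e=0$, the firms have no common interest in moving the price at first order, so an outsider has little to gain from the efforts of the members. The conclusion of Theorem~\ref{th-size} then fails.

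\begin{proposition}
Let Assumption~\ref{A-main} hold.\\
{\rm (i)} In the pure exchange market, where $\rho,b,\kappa,m^j$ vanish, every size $1\leq k\leq N-1$ is self-enforcing.\\
{\rm (ii)} If Assumption~\ref{A-common} holds, $e=0$ and $\phi_1\neq0$, there is $\ol{s}>0$ such that, for every $N$, all sizes $1\leq k\leq\ol{s}N$ are self-enforcing.
\end{proposition}
\begin{proof}
(i) Here $M_j=R_j$ and $\cC_j=0$. With $\Sigma:=\sum_{i\leq k}\beta^i$, the quadratic part of the total cost of the members is
\[
\frac12\sum_{i\leq k}(\beta^i,\cA_i\beta^i)+\Bigl(\Sigma,\Bigl(\sum_{j=k+1}^NR_j\Bigr)^{-1}\Sigma\Bigr).
\]
So every size is well-posed. For trading rates with $\sum_{j\leq N}\alpha^j=0$, the total cost of the $N$ firms does not depend on the price. Hence
\[
\sum_{j\leq N}J^j(\alpha^j,\vp)=\sum_{j\leq N}J^j(\alpha^j,\vp^N)\geq\sum_{j\leq N}v_j(\vp^N).
\]
This gives $kG_k+(N-k)F_k\leq0$. Since $G_k\geq0$ by \eqref{gains}, we have $F_k\leq0$ for all $k$, and thus $G_k\geq0\geq F_{k-1}$.

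(ii) For small $\ol{s}$ and $s_k\leq\ol{s}$, the size $k$ is well-posed and $s_k^2/2\leq g_k\leq2s_k^2$. By \eqref{zeta} with $\zeta_0=0$,
\[
\|\ol{\zeta}_k\|^2=\Bigl(\frac1k-\frac1N\Bigr)\|\phi_1\|^2+\frac1N\|\phi_1+\psi_1\|^2\in[c/k,C/k].
\]
Hence $G_k\geq cs_k^2/k$, which settles $k=1$. For $k\geq2$, orthogonality gives
\[
(\zeta_k,\xi)=N^{-1}(2\phi_1+\psi_1,g_{k-1}\psi_1).
\]
By \eqref{gains-common}, $F_{k-1}\leq Cs_k^2/N+Cs_k^4/k\leq Cs_k^3/k$. It suffices to decrease $\ol{s}$.
\end{proof}

By Corollary~\ref{cor-price}, the large populations in (ii) do not change the limiting price. This is a counterpart, for market clearing prices, of the observation of Barrett~\cite{Barrett}.

\section{Conclusion and discussion}\label{sec-conclusion}
We have let the firms in the market of \cite{Fujii} choose their population. If their aggregate exposure is not zero, voluntary cooperation in a large market stops at an explicit bounded size, apart from populations whose planner's problem is nearly ill-posed. Away from that boundary, a mean-field limit with a fixed positive population ratio therefore describes firms held together by something else, such as common ownership or binding contracts. Under common risk aversion, with $\scr<1$ and $\Pi\zeta_0\neq0$, the exceptions are governed by the rational approximations of the critical share.

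Several problems remain. With heterogeneous risk aversion, Theorem~\ref{th-size} locates the possible exceptions but does not decide whether they occur. When $\scr<1$ and $\Pi\zeta_0=0$, we have only the necessary condition of Theorem~\ref{th-large}~(ii). The exceptional populations use prices of order at least $N^2$, and it would be of interest to see what becomes of them under constraints on the trading rates. Markets with several competing alliances, and membership that can be revised after the shocks are observed, are also left open.

\end{document}
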